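# The Price of Lies in Answers to Membership Queries: Read-Once Formulas and a Separation from Omissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We settle two problems posed by Angluin, Kriķis, Sloan and Turán on exact learning from equivalence queries and faulty membership queries. In their models an adversary chooses up to $\ell$ points on which membership queries receive either "I don't know" (omissions) or the wrong answer (lies), and hypotheses come from the class being learned.

The first problem is to learn read-once formulas. We give a deterministic algorithm that tolerates $\ell$ lies, proposes only read-once formulas, makes a number of queries polynomial in $n$ and $\ell$, and runs in time $n^{O(1)}\ell^{O(\log\log \ell)}$. Under the Exponential Time Hypothesis the exponent $\log\log\ell$ is optimal up to a constant factor, even for omissions. Under that hypothesis, the number of faults that can be tolerated in time polynomial in $n$ is therefore exactly $n^{O(1/\log\log n)}$.

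The second problem is whether polynomial-time learnability with omissions implies polynomial-time learnability with lies. It does not. The gap can be exponential, and it is superpolynomial already for monotone DNF formulas with a bound on term length. When arbitrary circuits are allowed as hypotheses, the two models differ if and only if circuits are hard to learn from correct queries. The implication does hold for learners whose number of answered queries grows as a power of $\ell$ smaller than one, and it fails at power one.

**Keywords:** Concept learning, queries, errors, read-once formulas, lower bounds

## 1. Introduction

An algorithm that learns from membership queries usually draws a firm conclusion from every answer, so one bad answer can ruin it. Angluin, Kriķis, Sloan and Turán (1997) asked which classes remain learnable when an adversary spoils the answers on $\ell$ points and the learner may spend time polynomial in $\ell$. They showed that monotone DNF formulas and finite automata do.

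Two of their questions concern how far this robustness extends. One asks about read-once formulas, which cannot absorb exceptional points as automata can. The other asks whether it matters that the learner is told which answers are spoiled. We answer both.

### 1.1. Read-Once Formulas

With correct answers, read-once formulas are learnable in polynomial time (Angluin, Hellerstein & Karpinski, 1993). We show that with $\ell$ faults the number of queries stays polynomial, while the time becomes
$$n^{O(1)}\,\ell^{\Theta(\log\log\ell)}.$$
The upper bound is unconditional and holds for lies. The lower bound holds for omissions and assumes the Exponential Time Hypothesis. Some assumption is needed, since our algorithm can be made to run in polynomial time if P = NP.

The main step is a polynomial-time reduction from $n$ variables to $O(\log(n\ell))$ variables. The learner keeps an exactly correct part of the target. The settings of the other variables that expose this part form a read-once function $G$. If the learner knows many ones and many zeros of $G$, it can outvote the lies and add a variable to its part. If a subcube of suitable dimension has few zeros of $G$, then only one missing subtree of the target matters there. Counterexamples reveal where that subtree is attached, and learning the subtree is a problem on few variables.

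### 1.2. Lies versus Omissions

Replacing each omission by 0 turns a learner for lies into a learner for omissions. We show that the converse fails. One class is learnable with $O(n+\ell)$ queries despite $\ell$ omissions, but needs $2^{n-1}-1$ queries when there are $n$ lies. Monotone DNF formulas with terms of at most $n-\lfloor\log n\rfloor$ variables also separate the models. For unrestricted hypotheses we obtain a separation from an assumption that is both necessary and sufficient.

### 1.3. Related Work

Angluin (1994) gave a randomized polynomial-time algorithm for read-once DNF formulas with lies. Angluin et al. (1997) exhibited a gap between the query complexities for lies and for omissions, but neither complexity in their example is polynomial in $\ell$.

The closest later result is due to Bisht, Bshouty and Khoury (2008). They showed that every polynomial-time learnable class closed under projections remains so with lies or omissions; see also Bennet and Bshouty (2007). Their method divides the domain and combines hypotheses for the pieces. It thus answers the two questions for projection-closed classes when hypotheses may leave the class. We treat the original requirement that they stay inside it. Our Theorems 3 and 5 show that their conclusion fails under this requirement, and Theorem 6 shows that closure under projections cannot be dropped if one-way functions exist.

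For *random* faults, Feldman and Shah (2009) separated the omission model of Angluin and Slonim (1994) from persistent noise, assuming that noisy parities are hard to learn. Theorem 6 uses the familiar device, found in such separations, of storing a secret in the truth table.

Growing a restriction of the target one variable at a time goes back to Angluin, Hellerstein and Karpinski (1993) and to Bshouty, Hancock, Hellerstein and Karpinski (1994). The hardness of completing a partial truth table to a read-once formula is due to Ilango (2020), building on Lokshtanov, Marx and Saurabh (2018). We include a version of that argument in Section 4. What is new is that this completion problem captures the whole difficulty of learning read-once formulas with faults.

## 2. Preliminaries

### 2.1. Concepts and Queries

Concepts are boolean functions on $\{0,1\}^n$. An equivalence query $\mathrm{EQ}(h)$ returns "yes" or a point where $h$ and the target differ. These answers are always correct. The hypothesis $h$ must belong to the target class unless we say otherwise. We treat a learner's output as its last equivalence query.

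A *limited membership query* (LMQ) returns the correct label or $\perp$. A *malicious membership query* (MMQ) returns a label that may be wrong. Answers are persistent, and the learner is given a bound $\ell$ on the number of points with an omission or a lie. In asymptotic bounds we take $\ell\ge4$. Logarithms are to base 2 unless marked otherwise.

For LMQ's, the *strict* model requires exact identification. The *nonstrict* model disregards points answered $\perp$, both as counterexamples and in judging the output. A strict learner is also a nonstrict learner. We mean the strict model unless we say otherwise.

In analyzing a deterministic learner we may assume that the set of lies is fixed in advance. A set of points is *clean* if it contains no lie.

A *subcube* is obtained by fixing some variables. The others are *free*, and their number is its *dimension*. The *span* of a nonempty set of points is the smallest subcube containing it. An edge of the cube is *sensitive* for a function if the function differs at its two ends.

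### 2.2. Read-Once Formulas

A read-once formula is a constant, or a tree of AND and OR gates whose leaves are literals of distinct variables. Not every variable need occur. In *normal form*, each gate has at least two children and gate types alternate along paths. The *type* of two variables is the type of their lowest common ancestor. The *controlling value* of AND is 0, and that of OR is 1.

We use the following standard facts (Corneil, Lerchs & Stewart Burlingham, 1981; Angluin, Hellerstein & Karpinski, 1993).

- **(R1)** Read-once formulas are closed under negation and under fixing variables. Fixing variables preserves the literals and the pair types of the variables that survive. A read-once formula is monotone increasing or decreasing in each variable, and it depends on every variable in its normal form.
- **(R2)** The normal form of a read-once function is unique up to the order of children. It is determined by its literals and pair types. Given such data, one can in polynomial time construct the formula or find that none exists.
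- **(R3)** A monotone read-once formula can be identified in deterministic polynomial time from correct membership queries alone.

By complementing inputs, (R3) applies whenever the signs of the variables are known. Constant targets are recognized by querying the two extreme points.

Let $f$ be in normal form, let $V$ be a nonempty set of variables occurring in $f$, and let $U$ be the set of all other variables. Write $f[V]$ for the formula obtained by deleting the leaves outside $V$, together with any gates left without children, and normalizing. For $p\in\{0,1\}^U$, write $f_p$ for the restriction of $f$ by $p$.

A *branch* relative to $V$ is a maximal subtree of $f$ with no variable from $V$. It is *active* at $p$ if it takes the controlling value of its parent. Define
$$G_V(p)=1\quad\text{if and only if no branch is active at }p.$$
If $V$ contains a variable that does not occur in $f$, we let $G_V$ be identically 0.

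**Lemma 1** *Let $V$ be a nonempty set of variables occurring in $f$.*

1. *$G_V$ is read-once and satisfiable.*
2. *If $G_V(p)=1$, then $f_p=f[V]$. Otherwise $f_p$ is independent of some variable of $V$.*
3. *For $u\in U$ and $p\in\{0,1\}^{U-\{u\}}$, we have $G_{V\cup\{u\}}(p)=1$ if and only if the edge at $p$ in direction $u$ is sensitive for $G_V$.*

**Proof:** The function $G_V$ is a conjunction of branches and negated branches, which are nonconstant formulas on disjoint variables. This gives Part 1.

An inactive branch can be deleted without changing the value of its parent. An active branch makes its parent constant, and that parent has a variable of $V$ below it. This gives Part 2.

Part 3 is immediate if $u$ does not occur in $f$. Otherwise let $b$ be the branch containing $u$. The edge is sensitive exactly when all other branches are inactive and no subtree hanging off the path from the root of $b$ to $u$ takes the controlling value of its parent. These branches and subtrees are precisely the branches relative to $V\cup\{u\}$. ■

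### 2.3. Counting Points in Subcubes

The *ones* and *zeros* of a function are the points where it takes those values. By negation, Lemmas 2 and 3 hold for zeros as well as for ones.

**Lemma 2** *If a nonempty set of ones of a read-once function has a span of dimension $d$, then that span contains at least $2^{d/2}$ ones.*

**Proof:** Restrict the function to the span and write it as a conjunction, possibly empty, of literals and OR gates. No literal occurs as a factor, since each free variable takes both values among the ones. An OR gate on $e$ variables has a child with at most $e/2$ variables. Satisfying that child leaves the others free, so the gate has at least $2^{e/2}$ ones. Each variable that does not occur contributes a factor 2. Multiplying these counts gives the bound. ■

In the next two lemmas, $E$ and $t$ are positive integers with $2^{E/2}\ge 2Et$.

**Lemma 3** *A read-once function with at least $t$ ones has at least $t$ ones in some subcube of dimension at most $E$.*

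**Proof:** Take a minimal subcube with at least $t$ ones. It is the span of its ones. If its dimension $d$ is positive, then each half has fewer than $t$ ones. Lemma 2 gives $2^{d/2}<2t$, so $d\le E$. ■

**Lemma 4** *Suppose a read-once function of $d$ variables, $E\le d\le2E$, has at least $t$ ones and at least $t$ zeros. Then it has at least $t$ sensitive edges in a single direction.*

**Proof:** Let $A$ be the smaller of the set of ones and the set of zeros. If a variable is constant on $A$, then every point of $A$ lies on its own sensitive edge in that direction.

Otherwise $|A|\ge2^{d/2}$ by Lemma 2. By the edge-isoperimetric inequality for the cube, a set $A$ containing at most half the points is left by at least $|A|$ edges. Some direction therefore has at least $2^{d/2}/d\ge 2^{E/2}/(2E)\ge t$ sensitive edges. ■

Lemma 4 loses nothing in the count $t$. This matters because we shall apply it up to $n$ times in succession.

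## 3. Malicious Membership Queries

In this section we present and analyze the learning algorithm.

**Theorem 1** *Read-once formulas on $n$ variables can be learned deterministically from equivalence queries and malicious membership queries with $\ell$ lies, using $(n\ell)^{O(1)}$ queries and time $n^{O(1)}\ell^{O(\log\log\ell)}$. Every hypothesis is a read-once formula.*

Let $E=E(n,\ell)$ be the least multiple of 4 such that $E\ge24$ and
$$2^{E/4}\ge(2\ell+1)^3+2\ell(n+1).$$
Then $E=O(\log(n\ell))$, so $2^{O(E)}$ is polynomial in $n$ and $\ell$. We derive Theorem 1 from the following reduction.

**Theorem 2** *Suppose a deterministic algorithm INNER learns read-once formulas on at most $E(n,\ell)$ variables despite $\ell$ lies, within known bounds of $T$ steps and $Q$ queries. Then read-once formulas on $n$ variables can be learned deterministically despite $\ell$ lies in $(n\ell)^{O(1)}T$ steps with $(n\ell)^{O(1)}Q$ queries.*

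Let $f$ be the target. The algorithm maintains a nonempty set $V$ of variables occurring in $f$, its complement $U$ with $|U|\le n$, a formula $h$, and a subcube $C^+$ of $\{0,1\}^U$. Put
$$t=(2\ell+1)^3+2\ell|U|.$$
Since $2^{E/4}\ge 2E$ for $E\ge24$, we have
$$2^{E/4}\ge t+2\ell\qquad\text{and}\qquad 2^{E/2}\ge2Et. \tag{1}$$

The *invariant* is that $h=f[V]$, that $C^+$ has dimension at most $E$, and that $C^+$ contains at least $t$ ones of $G_V$.

We write points as $(a,p)$, with $a\in\{0,1\}^V$ and $p\in\{0,1\}^U$. The whole algorithm stops as soon as any equivalence query returns "yes". Statements about what a subroutine returns apply when this has not happened.

### 3.1. Reading a Restriction

**Lemma 5** *Given $h=f[V]$, there is a polynomial-time procedure $\mathrm{READ}(Y,p)$, for $Y\subseteq U$ with $|Y|\le2$ and $p\in\{0,1\}^{U-Y}$, with the following property. For each $Y$ and all but at most $\ell$ values of $p$, it returns $f[V\cup Y]$ if $G_{V\cup Y}(p)=1$, and "none" otherwise.*

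**Proof:** The formula $h$ supplies the signs of the variables in $V$. For each of the at most four settings of $Y$, run the algorithm of (R3) on the corresponding restriction of $f_p$, using MMQ's. Return "none" if a run exceeds its time bound or fails to produce a read-once formula.

The resulting formulas together define a function $\Phi$ on $V\cup Y$ that we can evaluate. For each choice of signs on $Y$, run (R3) on $\Phi$, again with its time bound enforced. Check whether the result equals $\Phi$ by comparing normal forms for each setting of $Y$. If some result equals $\Phi$ and contains all of $V\cup Y$, return it. Otherwise return "none".

If the subcube defined by $p$ is clean, then $\Phi=f_p$ and a correct choice of signs recovers it. The output is then as claimed, by Lemma 1. For fixed $Y$ these subcubes are disjoint, so at most $\ell$ of them are not clean. ■

Call a subcube of $\{0,1\}^U$ *rich* if $\mathrm{READ}(\emptyset,p)$ returns "none" on at least $t+\ell$ of its points. A rich subcube contains at least $t$ zeros of $G_V$. By (1), any subcube with at least $2^{E/4}$ zeros is rich.

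### 3.2. Learning a Single Branch

We first describe how a branch can be attached to $h$. A *site* is a gate of $h$, or an extra one-child gate of either type placed above its root. Let $\gamma$ be a site with set of children $K$. For $S\subseteq K$ and a read-once formula $z$ on $U$, define $h\langle\gamma,S,z\rangle$ by replacing $\gamma$ with
$$\bigwedge(K-S)\ \wedge\ \Big(z\vee\bigwedge S\Big)\qquad\text{if $\gamma$ is an AND gate,}$$
$$\bigvee(K-S)\ \vee\ \Big(\neg z\wedge\bigvee S\Big)\qquad\text{if $\gamma$ is an OR gate.}$$
After constants are removed, this is a read-once formula.

Let $K(a)$ be the set of children of $\gamma$ that take its controlling value at $a$. Let $A_S(a)=1$ if $\emptyset\ne K(a)\subseteq S$ and changing the value of $\gamma$ changes the value of $h$ at $a$. Otherwise let $A_S(a)=0$. The replacement changes the value of $\gamma$ exactly when $z=1$ and $\emptyset\neq K(a)\subseteq S$. Hence
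$$h\langle\gamma,S,z\rangle(a,p)=h(a)\oplus\big(z(p)\wedge A_S(a)\big). \tag{2}$$

**Lemma 6** *Let $h=f[V]$, and suppose at most one branch is ever active on the subcube $C$. Then there are $\gamma$ and $S^*$ such that $f=h\langle\gamma,S^*,\neg G_V\rangle$ on $\{0,1\}^V\times C$.*

**Proof:** If no branch is active on $C$, take any site and $S^*=\emptyset$. Otherwise let $b$ be the branch in question. By duality we may assume its parent is an OR gate, so that $b=\neg G_V$ on $C$.

Delete the other branches, regard $b$ as one leaf, and normalize. The parent $\omega$ of this leaf is an OR gate. Let $\mu$ be the disjunction of its other children. If $\omega$ is the root, then $h=\mu$, and we use the extra AND site with its one child as $S^*$. Otherwise the parent of $\omega$ is an AND gate, which survives as a gate $\gamma$ of $h$. In $h$, the formula $\mu$ is either one child of $\gamma$ or the conjunction of several. Take these children as $S^*$. ■

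Subroutine ONEBRANCH, in Figure 1, tries every site. It learns $S^*$ from counterexamples, while INNER learns $\neg G_V$ on $C$. We identify the points of $C$ with the settings of its free variables, and write $\chi_C$ for the conjunction of literals defining $C$.

```
ONEBRANCH(V, h, C)
{
  For (each site γ of h)
  {
    S = ∅
    Run INNER on the free variables of C, for at most T steps and Q queries:
      On a membership query p:
        Answer 1 if READ(∅, p) == "none", and 0 otherwise
      On an equivalence query z:
        For (ever)
        {
          (a, p) = EQ(h⟨γ, S, z ∧ χ_C⟩)
          If (p ∉ C) Return p
          If (K(a) ⊆ S) { Give INNER the counterexample p; Break }
          S = S ∪ K(a)
        }
  }
  Return "fail"
}
```
*Figure 1.* Subroutine ONEBRANCH.

**Lemma 7** *Let $C$ have dimension at most $E$. For any read-once formula $h$ on $V$, ONEBRANCH takes $(n\ell)^{O(1)}T$ steps and $(n\ell)^{O(1)}Q$ queries, and proposes only read-once formulas. Under the hypotheses of Lemma 6, it obtains "yes" or returns a zero of $G_V$ outside $C$.*

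**Proof:** There are $O(n)$ sites, and for each of them $S$ grows $O(n)$ times. The formulas $h$, $z$ and $\chi_C$ use disjoint variables. This proves the first assertion.

Every hypothesis equals $h$ when $p\notin C$. A returned point $p$ therefore satisfies $f_p\ne h$, so $G_V(p)=0$ by Lemma 1.

It remains to exclude "fail". Consider the site of Lemma 6 and put $z^*=\neg G_V$. We show that $S\subseteq S^*$ throughout, and that INNER receives valid counterexamples for the restriction of $z^*$ to $C$. By (2), a counterexample with $p\in C$ satisfies
$$z(p)\wedge A_S(a)\ \ne\ z^*(p)\wedge A_{S^*}(a).$$
One side is 1. Since $S\subseteq S^*$, in either case $A_{S^*}(a)=1$, and so $K(a)\subseteq S^*$. If $K(a)\not\subseteq S$, the set $S$ grows within $S^*$. If $K(a)\subseteq S$, then $A_S(a)=1$ as well, and hence $z(p)\ne z^*(p)$.

By Lemma 5, the membership answers given to INNER contain at most $\ell$ lies. Its run is thus a legal run on a read-once target. Unless interrupted earlier, it proposes that target within its bounds. No further counterexample can then be passed to it, so the loop ends with "yes" or with a point outside $C$. ■

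### 3.3. Finding Many Zeros

Subroutine FINDZEROS, in Figure 2, is used when $|U|>E$. It collects zeros of $G_V$ that are certified by counterexamples.

```
FINDZEROS(V, h)
{
  (a, q0) = EQ(h);  Z = {q0}
  For (ever)
  {
    B = the free variables of span(Z)
    C = any subcube of dimension E containing Z
    If (C is rich) Return C
    q = ONEBRANCH(V, h, C);  Z = Z ∪ {q}
    If (span(Z) has dimension greater than E)
    {
      B' = any set of E free variables of span(Z) that includes B
      Return a rich one of the subcubes through q0 and q with free set B'
    }
  }
}
```
*Figure 2.* Subroutine FINDZEROS.

**Lemma 8** *If $h=f[V]$ and $|U|>E$, then within $E+1$ iterations FINDZEROS obtains "yes" or returns a rich subcube of dimension $E$.*

**Proof:** The point $q_0$ is a zero of $G_V$ by Lemma 1.

Suppose two different branches are each active somewhere on $C$. One of them contains at most $E/2$ of the free variables of $C$, so it is active on at least $2^{E/2}$ points of $C$. Then $C$ is rich. Consequently ONEBRANCH is called only under the hypotheses of Lemma 6, and it returns a zero $q\notin C$. The dimension of the span of $Z$ thus grows in every iteration.

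Consider the iteration in which this dimension exceeds $E$. If $|B|\ge E/2$, then by Lemma 2 the previous span contains at least $2^{E/4}$ zeros. It lies in the subcube through $q_0$, which is therefore rich.

Otherwise $B'-B$ has more than $E/2$ variables, and $q$ differs from $q_0$ on all of them. By (R1), each variable has a direction of change that never increases $G_V$. For each variable of $B'-B$, that change is available at one of the two points. At one of the points it is available for at least $E/4$ variables. Changing any subset of these gives a zero, so the subcube through that point is rich. ■

### 3.4. Adding a Variable

**Lemma 9** *Suppose the invariant holds, and let $C^-$ be a rich subcube of dimension $E$. There is a procedure ADVANCE, running in time $(n\ell)^{O(1)}$, that moves one variable from $U$ to $V$ and restores the invariant.*

**Proof:** Let $W$ be the union of the free sets of $C^+$ and $C^-$, so that $E\le|W|\le2E$. Form subcubes $D_0,\dots,D_m$, with $m\le n$ and free set $W$, such that $C^+\subseteq D_0$, $C^-\subseteq D_m$, and consecutive subcubes differ in one fixed variable. Call $D_0$ and the subcubes $D_{j-1}\cup D_j$ *regions*.

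We first show that some region has at least $t$ sensitive edges of $G_V$ in one direction. If some $D_j$ has at least $t$ ones and at least $t$ zeros, this follows from Lemma 4. Otherwise every $D_j$ has fewer than $t$ zeros or fewer than $t$ ones, and not both, since $2^{|W|}\ge 3t$. The first alternative holds for $D_0$ and the second for $D_m$. Between two consecutive subcubes of opposite kinds, at least $2^{|W|}-2t\ge t$ edges are sensitive.

Let $u$ be this direction. By Lemma 1, the projection of the region along $u$ contains at least $t$ ones of the read-once function $G_{V\cup\{u\}}$. By Lemma 3, so does some subcube of that projection of dimension at most $E$.

ADVANCE examines every region, every free variable $u$ of it, and every subcube $C$ of dimension at most $E$ in its projection along $u$. There are $n2^{O(E)}$ choices. It selects one that maximizes the number of $p\in C$ for which $\mathrm{READ}(\{u\},p)$ returns a formula.

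By Lemma 5 the maximum is at least $t-\ell$. The selected $C$ therefore contains at least $t-2\ell$ ones of $G_{V\cup\{u\}}$; in particular, $u$ occurs in $f$. At most $\ell$ of the returned formulas are wrong, and $t-\ell>2\ell$, so a majority of them equal $f[V\cup\{u\}]$.

Take this formula as the new $h$, and $C$ as the new $C^+$. Removing $u$ from $U$ lowers $t$ by $2\ell$, so the invariant holds. ■

### 3.5. The Last Variables

**Lemma 10** *Suppose the invariant holds and $|U|\le E$. There is a procedure FINISH that obtains "yes" in $(n\ell)^{O(1)}T$ steps with $(n\ell)^{O(1)}Q$ queries.*

**Proof:** For each $Y\subseteq U$ with $1\le|Y|\le2$, compute $\mathrm{READ}(Y,p)$ for all $p$. Let $h_Y$ be a most frequent formula returned, if there is one. Put $h_\emptyset=h$.

For each $W\subseteq U$, use (R2) to seek a read-once formula $h'$ on $V\cup W$ whose literals and pair types agree with all $h_Y$ for $Y\subseteq W$, $|Y|\le 2$. Skip $W$ if one of these is undefined or there is no such formula. Otherwise call ONEBRANCH on $V\cup W$, $h'$ and the whole cube $\{0,1\}^{U-W}$. Lemma 7 gives the time and query bounds. We show that some $W$ succeeds.

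Partition $U$ into *blocks*: the variable set of each branch, and a singleton for each variable that does not occur in $f$. The *weight* of a branch's block is the number of its settings that leave the branch inactive. The other blocks have weight 2. The product of all weights is the number of ones of $G_V$, which is at least $(2\ell+1)^3$.

Choose a block of largest weight $w$. Let $W$ consist of the variables of $U$ that occur in $f$ and lie outside this block.

Let $Y\subseteq W$ with $|Y|\le2$, and let $P$ be the product of the weights of the blocks that miss $Y$. The chosen block is among these, so $P\ge w$. At most two blocks meet $Y$, so
$$P^3\ge Pw^2\ge(2\ell+1)^3.$$
The function $G_{V\cup Y}$ imposes the same conditions as $G_V$ on the blocks that miss $Y$, and a satisfiable condition on the remaining variables. It thus has at least $P\ge2\ell+1$ ones. By Lemma 5, the correct formula is returned at least $\ell+1$ times and wrong formulas at most $\ell$ times. Hence $h_Y=f[V\cup Y]$.

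It follows from (R2) that $h'=f[V\cup W]$. Relative to $V\cup W$ there is at most one branch, so Lemma 7 applies. No point lies outside the whole cube, and the call therefore obtains "yes". ■

### 3.6. The Algorithm and Its Complexity

Figure 3 assembles the subroutines.

```
LEARNREADONCE()
{
  If (n ≤ E) { Run INNER; Return }
  C+ = any subcube of dimension E
  c = a most frequent answer of MMQ on C+
  Replace the target f by (x0 ∧ f) if c == 1, and by (x0 ∨ f) otherwise
  V = {x0};  h = x0
  While (|U| > E)
  {
    C- = FINDZEROS(V, h)
    ⟨V, h, C+⟩ = ADVANCE(V, h, C+, C-)
  }
  FINISH(V, h)
}
```
*Figure 3.* The algorithm for learning read-once formulas from EQ's and MMQ's. The new variable $x_0$ serves to make $V$ nonempty.

**Proof of Theorem 2:** Queries about the new target are easy to simulate. When $x_0=c$ it equals the original target, and otherwise its value is known. For an equivalence query we fix $x_0=c$ in the hypothesis. A "yes" then identifies the original target, and a counterexample extends to one for the new target. The number of lies does not increase.

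Initially $h=f[\{x_0\}]$, and $G_V(p)=1$ exactly when the original target has value $c$ at $p$. This holds for at least $2^{E-1}-\ell\ge t$ points of $C^+$, so the invariant holds. By Lemmas 8 and 9, each iteration preserves it and shrinks $U$. After at most $n$ iterations Lemma 10 applies. The bounds follow from Lemmas 7–10. ■

**Proof of Theorem 1:** On $d$ variables there is a learner that ignores membership queries. It repeatedly proposes a read-once formula consistent with all counterexamples so far, found by exhaustive search. No counterexample repeats, so it makes at most $2^d+1$ queries. There are $2^{O(d\log d)}$ formulas, so it takes time $2^{O(d\log d)}$.

Apply Theorem 2 twice. The first application reduces $n$ variables to $E_1=E(n,\ell)$. The second reduces these to
$$E_2=E(E_1,\ell)=O(\log\ell+\log\log n).$$
Use exhaustive search on $E_2$ variables. The number of queries is $(n\ell)^{O(1)}$, and the time is
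$$(n\ell)^{O(1)}\,2^{O(E_2\log E_2)}=(n\ell)^{O(1)}\,\ell^{O(\log\log\ell)}\,(\log n)^{O(\log\log\log n)}.$$
The last factor is $n^{o(1)}$. ■

## 4. Limited Membership Queries

We now show that the running time is essentially optimal, even for omissions. The *completion problem* is as follows. Given the table of a partial function on $\{0,1\}^d$, find a read-once formula that agrees with all defined entries, or report that none exists.

**Lemma 11** *Suppose read-once formulas are learnable from EQ's and LMQ's, in the strict or nonstrict model, within a known time bound $T(n,\ell)$. Then for any $n\ge d$ the completion problem can be solved in time $(n2^d\,T(n,2^d))^{O(1)}$.*

**Proof:** Add variables $w_1,\dots,w_{n-d}$ and run the learner for $T(n,2^d)$ steps. If some $w_i=0$ in a membership query, answer 0. Otherwise answer from the table, with $\perp$ for an undefined entry.

Given a hypothesis, fix all $w_i=1$ and compare the result with the table. If they agree, output the result. If not, return a defined point of disagreement.

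If a completion $F$ exists, these are legal answers for the target $F\wedge w_1\wedge\dots\wedge w_{n-d}$, with at most $2^d$ omissions. The learner's final hypothesis must be correct on every defined point, so a completion is found in time. ■

The next lemma is a variant of the reduction of Ilango (2020). It uses the grouping of vertices of Lokshtanov, Marx and Saurabh (2018).

**Lemma 12** *From a graph with $m$ vertices one can construct, in time $2^{O(d)}$, a partial function on $d=O(m/\log m)$ variables that has a completion if and only if the graph is 3-colorable.*

**Proof:** Let $k$ be least with $k\lfloor\log_3k\rfloor\ge m$. Divide the vertices into $k$ groups of size at most $\lfloor\log_3k\rfloor$. For each group let the numbers $1,\dots,k$ name its 3-colorings, every coloring having at least one name.

Create $k$ left and $k$ right *items*, standing for the groups, and $k$ left and $k$ right *slots*, standing for the names. Let $i,j$ be a left item and slot, and let $i',j'$ be a right item and slot. Call $(i,j,i',j')$ *forbidden* in either of two cases:

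- The items stand for the same group and the slots for different names.
- Some edge joins a vertex of group $i$ to a vertex of group $i'$, and the colorings named $j$ and $j'$ respectively give these vertices the same color.

The graph is 3-colorable exactly when some map $\pi$ from items to slots respects sides and has no forbidden $(i,\pi(i),i',\pi(i'))$.

Use a variable $x_i$ for each item and variables $y_j,z_j$ for each slot, so that $d=6k$. Write $e_i$ for a unit vector. Define the following entries.

1. If $x$ is all zeros, the value is $\bigvee_j y_jz_j$.
2. If $z$ is all ones, the value is $\bigvee_i x_i\vee\bigvee_j y_j$.
3. If $x=e_i$, $y=0$ and $z=0$, the value is 0.
4. If $x=e_i$, $y=0$, and $z$ indicates the slots on the side of $i$, the value is 1.
5. For forbidden $(i,j,i',j')$, if $x=e_i+e_{i'}$, $y=0$, and $z$ is zero exactly at $j$ and $j'$, the value is 1.

Only rules 1 and 2 prescribe values on a common point, and they agree there. For any map $\pi$ from items to slots, the read-once formula
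$$F_\pi=\bigvee_j\Big(z_j\wedge\big(y_j\vee\bigvee_{i:\pi(i)=j}x_i\big)\Big)$$
satisfies rules 1–3. It satisfies rule 4 exactly when $\pi$ respects sides. Given that, it satisfies rule 5 exactly when $\pi$ avoids the forbidden tuples.

It remains to show that every completion $F$ is some $F_\pi$. By rules 1 and 2 and (R1), all variables occur positively in $F$. Join two variables when their type is AND. By rule 1, no two $z$'s are joined, and $y_j$ is joined to $z_j$ and to no other $z$. By rule 2, there are no edges among the $x$'s and $y$'s.

An isolated $x_i$ would be a child of a root OR gate, contrary to rule 3. So $x_i$ is joined to some $z_j$. If it were also joined to $z_{j'}$ with $j'\ne j$, then $y_j,z_j,x_i,z_{j'}$ would be an induced path. But the lowest common ancestor of four variables splits them into two nonempty sets with all or none of the edges between them, and a path on four vertices has no such split.

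Each $x_i$ thus has a unique neighbor $z_{\pi(i)}$, and $F=F_\pi$ by (R2). ■

The Exponential Time Hypothesis (ETH) implies that for some $\delta>0$, 3-colorability of $m$-vertex graphs cannot be decided in time $O(2^{\delta m})$ (Impagliazzo, Paturi & Zane, 2001).

**Theorem 3** *Assume ETH, and consider deterministic learners for read-once formulas that use EQ's and either LMQ's (strict or nonstrict) or MMQ's.*

1. *For some $\varepsilon>0$, no learner runs in time $n^{O(1)}\ell^{\varepsilon\log\log\ell}$, even when $\ell\le n$.*
2. *Up to $\ell(n)$ faults can be tolerated in time polynomial in $n$ if $\ell(n)=n^{O(1/\log\log n)}$, and cannot if $\ell(n)=n^{\omega(1/\log\log n)}$.*

**Proof:** For the lower bounds it suffices to consider LMQ's. Take $d=O(m/\log m)$ from Lemma 12, so that $d\log d=O(m)$.

For Part 1, apply Lemma 11 with $n=\ell=2^d$. This decides 3-colorability in time $2^{O(\varepsilon m)+o(m)}$, where the constant in $O(\varepsilon m)$ is absolute. This is impossible for small $\varepsilon$.

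The positive half of Part 2 follows from Theorem 1. For the negative half, fix $\eta>0$ and take $n=2^{\lceil\eta m\rceil}$. Then $\log\ell(n)=\omega(m/\log m)$, so $2^d\le\ell(n)$ for large $m$. Lemma 11 decides 3-colorability in time $2^{O(\eta m)+o(m)}$, which is impossible for small $\eta$. ■

The same proof applies to randomized learners under the randomized form of ETH. Without any assumption we have the following equivalence.

**Corollary 1** *The following are equivalent: read-once formulas are learnable in polynomial time with lies; they are learnable in polynomial time with omissions; the completion problem is solvable in time $2^{O(d)}$.*

**Proof:** The first statement implies the second, and the second implies the third by Lemma 11. Given the third, let INNER repeatedly propose a completion of its counterexamples, and apply Theorem 2. ■

## 5. Comparison of the Models

By Corollary 1, lies and omissions are equally hard for read-once formulas. In this section we show that they are not equally hard in general.

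### 5.1. An Exponential Separation

Encode a word $u$ of length at most $s$ as the point $u10^{s-|u|}\in\{0,1\}^{s+1}$. For $w\in\{0,1\}^s$, let $P_w$ be the concept whose positive points are the codes of the $s+1$ prefixes of $w$. Put $n=s+1$.

**Theorem 4** *The class of concepts $P_w$ is learnable in polynomial time with $O(n+\ell)$ LMQ's and at most $\ell+1$ EQ's. With MMQ's and $\ell=n$, it requires at least $2^{n-1}-1$ EQ's.*

**Proof:** With omissions, query the empty word. Then query both one-letter extensions of every queried word of length less than $s$ that was not answered 0. At most $n+\ell$ words receive an answer other than 0, so there are $O(n+\ell)$ queries. The search reaches $w$, and at most $\ell+1$ words of length $s$ receive an answer other than 0. Try each with an equivalence query.

With lies, answer 0 to every membership query. This makes $n$ lies for any target. Answer $\mathrm{EQ}(P_{w'})$ with the code of $w'$ as a negative counterexample, as long as another candidate remains. Each such answer eliminates only $w'$. ■

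For a uniformly random $w$, the same answers force any randomized learner to make $\Omega(2^n)$ queries in expectation.

### 5.2. Monotone DNF Formulas

The next separation is for a familiar class that is closed under substituting constants for variables.

**Theorem 5** *Let $k=n-\lfloor\log n\rfloor$. Monotone DNF formulas with terms of at most $k$ variables are learnable in polynomial time from EQ's and LMQ's. With MMQ's they require $n^{\Omega(\log n)}$ EQ's, even when the target has one term and $\ell\le n$.*

**Proof:** Angluin et al. (1997, Section 3.1, Lemmas 1 and 2) give a polynomial-time procedure DELIMIT that uses LMQ's. Given a positive point of a monotone DNF formula, it returns at most $\ell+1$ terms, one of which is a term of the minimized target covering the point.

Start with the empty formula. On a positive counterexample, call DELIMIT and add the returned terms with at most $k$ variables. On a negative counterexample, delete the terms covering it. Target terms are never deleted. For an $m$-term target there are thus at most $m$ positive and $m(\ell+1)$ negative counterexamples.

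For the lower bound, let the candidates be the single terms with exactly $k$ variables. Answer every MMQ with 0, which makes $2^{n-k}\le n$ lies. Answer the empty hypothesis with the all-ones point. For any other hypothesis, return the least point of one of its terms as a negative counterexample. This point has at most $k$ ones, so it eliminates at most one candidate. At least $\binom nk-1=n^{\Omega(\log n)}$ queries are needed. ■

### 5.3. Arbitrary Hypotheses

In this subsection hypotheses may be arbitrary circuits. We consider the classes whose concepts have circuits of size polynomial in $n$ and the length of their representation.

**Theorem 6** *Polynomial-time learnability with omissions implies polynomial-time learnability with lies for every such class if and only if boolean circuits are learnable in polynomial time from equivalence queries and correct membership queries.*

**Proof:** Suppose circuits are learnable. Changing a circuit's values on $\ell$ points adds $O(n\ell)$ gates, so circuits are polynomially closed under finite exceptions. Theorem 7 of Angluin et al. (1997) states that every polynomial-time learnable class with this closure property is polynomial-time learnable with lies. The resulting learner handles every class under consideration.

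For the converse, let each $w\in\{0,1\}^s$ describe a circuit $B_w$ with at most $s$ inputs. Descriptions may be padded, and invalid ones denote the constant 0. Regard $B_w$ as a function of $s+1$ variables by ignoring surplus inputs. Define a concept $c_w$ on $s+2$ variables by
$$c_w(0x)=B_w(x),\qquad c_w(1x)=P_w(x).$$
The algorithm of Theorem 4 learns this class with omissions. Suppose some algorithm $A$ learns it in polynomial time with lies.

To learn an unknown circuit $B=B_w$, run $A$ with $\ell=s+1$. Answer a membership query $0x$ by querying $B$, and answer every query $1x$ with 0. Given a hypothesis, fix its first input and its surplus inputs to 0, and submit the result as a hypothesis for $B$. A "yes" identifies $B$, and a counterexample extends to one for $A$.

This is a legal run for the target $c_w$, so $B$ is identified in polynomial time. If $s$ is unknown, double it whenever the corresponding time bound expires. ■

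One-way functions yield pseudorandom functions (Goldreich, Goldwasser & Micali, 1986; Håstad, Impagliazzo, Levin & Luby, 1999). These are not learnable with queries, since equivalence queries can be simulated by random examples (Angluin, 1988). Hence the two models differ for arbitrary hypotheses if one-way functions exist.

### 5.4. When Omissions Suffice

The learner of Theorem 4 relies on a number of answers linear in the number of omissions. No separation is possible with a smaller exponent.

**Theorem 7** *Fix $0<\varepsilon\le1$. Suppose a deterministic polynomial-time learner $A$ in the strict model receives at most $q(k+1)^{1-\varepsilon}$ membership answers other than $\perp$ when there are at most $k$ omissions, where $q$ is polynomial in $n$ and the target size. Then the class is learnable in polynomial time with lies, using the same hypothesis class.*

**Proof:** We may assume that a bound on the target size is known, by doubling. Start with $S=\emptyset$. Run $A$ with $k=|S|$, answering $\perp$ on $S$ and using MMQ's elsewhere. Stop the run if it is about to exceed its time bound or its bound on answers. After an unsuccessful run, add all points it had answered to $S$, and restart.

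An unsuccessful run must have received a lie outside $S$. So there are at most $\ell$ such runs. If $N$ is the final value of $|S|+1$, then
$$N\le1+\ell qN^{1-\varepsilon}\le(1+\ell q)N^{1-\varepsilon}.$$
Thus $N\le(1+\ell q)^{1/\varepsilon}$, and every run takes polynomial time. ■

## 6. Summary

Table 1 collects the bounds.

*Table 1.* Learning with $\ell$ faults on $n$ variables. The lower bounds in the first row assume ETH.

| Class | Hypotheses | Omissions | Lies |
|---|---|---|---|
| Read-once formulas (Theorems 1, 3) | From the class | Time $n^{O(1)}\ell^{\Theta(\log\log\ell)}$, polynomially many queries | The same |
| Prefix concepts (Theorem 4) | From the class | $O(n+\ell)$ queries, polynomial time | At least $2^{n-1}-1$ queries for $\ell=n$ |
| Monotone DNF, terms of at most $n-\lfloor\log n\rfloor$ variables (Theorem 5) | From the class | Polynomial time | $n^{\Omega(\log n)}$ queries for $\ell= n$ |
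| Concepts $c_w$ (Theorem 6) | Circuits | Polynomial time | Polynomial time exactly if circuits are learnable |

## 7. Discussion and Open Problems

The query bound of Theorem 1 is a polynomial of large degree, which we have not tried to reduce. It would be interesting to know whether a bound linear in $\ell$ is possible with read-once hypotheses.

Our reduction uses the controlling values of AND and OR gates throughout. We do not know whether a similar reduction to logarithmically many variables exists for read-once formulas with threshold or parity gates.

Finally, Theorem 7 gives a sufficient condition for tolerance of omissions to imply tolerance of lies, and Theorem 4 shows that its exponent cannot be improved. A structural description of the classes for which the implication holds remains to be found.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2(4):319–342.

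Angluin, D. (1994). Exact learning of μ-DNF formulas with malicious membership queries. Technical Report YALEU/DCS/TR-1020, Yale University.

Angluin, D., Hellerstein, L., & Karpinski, M. (1993). Learning read-once formulas with queries. *J. ACM*, 40(1):185–210.

Angluin, D., Kriķis, M., Sloan, R. H., & Turán, G. (1997). Malicious omissions and errors in answers to membership queries. *Machine Learning*, 28:211–255.

Angluin, D., & Slonim, D. K. (1994). Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning*, 14(1):7–26.

Bennet, R., & Bshouty, N. H. (2007). Learning attribute-efficiently with corrupt oracles. *Theoret. Comput. Sci.*, 387(1):32–50.

Bisht, L., Bshouty, N. H., & Khoury, L. (2008). Learning with errors in answers to membership queries. *J. Comput. Syst. Sci.*, 74(1):2–15.

Bshouty, N. H., Hancock, T. R., Hellerstein, L., & Karpinski, M. (1994). An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4:37–61.

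Corneil, D. G., Lerchs, H., & Stewart Burlingham, L. (1981). Complement reducible graphs. *Discrete Appl. Math.*, 3(3):163–174.

Feldman, V., & Shah, S. (2009). Separating models of learning with faulty teachers. *Theoret. Comput. Sci.*, 410(19):1903–1912.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *J. ACM*, 33(4):792–807.

Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4):1364–1396.

Ilango, R. (2020). Constant depth formula and partial function versions of MCSP are hard. In *Proc. 61st IEEE Symposium on Foundations of Computer Science*, pages 424–433.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530.

Lokshtanov, D., Marx, D., & Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM J. Comput.*, 47(3):675–702.
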